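# The Sharp Leading Constant of the Conditional Gradient Method in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor, Hendrickx, and Glineur found numerically that the classical guarantee $2LD^2/(N+2)$ of the conditional gradient (Frank–Wolfe) method is pessimistic by a factor between two and three. We determine how far it can be improved in their setting: convex functions that are $L$-smooth on a whole Euclidean space of arbitrary dimension, and feasible sets of diameter at most $D$.

For the step sizes $2/(k+1)$, we prove the guarantee $LD^2/(N+1)$ for every $N$ and show that the worst case is $(1-\Theta(N^{-1/2}))LD^2/(N+1)$. The improvement factor therefore tends to exactly two.

Our main result is that no choice of step sizes improves this leading constant. For each $N$, we construct one instance, with a selection among tied linear minimizers, on which every sequence of step sizes in $[0,1]$ leaves an error of at least $(1-5N^{-1/4})LD^2/N$. For deterministic step size rules, the ties can be removed. Finally, short steps and exact line search also attain the optimal leading constant.

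## 1. Introduction

Consider the problem
$$\min_{x\in Q}F(x),\tag{P}$$
where $Q$ is a compact convex subset of a finite-dimensional Euclidean space $\mathbb E$ with diameter at most $D$, and $F:\mathbb E\to\mathbb R$ is convex with an $L$-Lipschitz gradient. When linear functions are cheap to minimize over $Q$, a natural algorithm for (P) is that of Frank and Wolfe [4].

> **Conditional gradient method (CGM)**
>
> Input: $x_0\in Q$. For $k=1,\dots,N$, choose $\lambda_k\in[0,1]$ after computing $y_k$:
> $$y_k\in\operatorname*{argmin}_{y\in Q}\langle\nabla F(x_{k-1}),y\rangle,\qquad x_k=(1-\lambda_k)x_{k-1}+\lambda_ky_k.$$

With $\lambda_k=2/(k+1)$, or with exact line search, the classical guarantee [9, Theorem 1] is
$$F(x_N)-F_*\le\frac{2LD^2}{N+2}\qquad(N\ge1).\tag{1.1}$$
Taylor, Hendrickx, and Glineur [16, Section 4.4] computed the worst case for $\lambda_k=2/(k+1)$ and $N\le100$ by semidefinite programming. They reported values two to three times smaller than (1.1).

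Their computation raises two questions. How much of this improvement survives as $N$ grows? Can better step sizes enlarge it? We show that exactly a factor two survives, and that no step sizes give more.

### 1.1. Notation

An *instance* is a triple $(F,Q,x_0)$ as above. We fix a solution $x_*$ of (P), with value $F_*$, and write
$$h_k=F(x_k)-F_*,\quad g_k=\nabla F(x_k),\quad d_k=g_k-\nabla F(x_*),\quad s_k=\|y_k-x_{k-1}\|.$$
We set $A_k=k(k+1)/2$. The symbol $\Delta$ denotes a backward difference, as in $\Delta x_k=x_k-x_{k-1}$, and $a_+$ is the componentwise positive part of $a$. Rescaling $F$ and $Q$ preserves the ratio $h_N/(LD^2)$, so each proof may fix convenient values of $L$ and $D$.

We use the standard inequality underlying smooth convex interpolation [15]: for all $x,x'\in\mathbb E$,
$$F(x')\ge F(x)+\langle\nabla F(x),x'-x\rangle+\frac1{2L}\|\nabla F(x')-\nabla F(x)\|^2.\tag{1.2}$$

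### 1.2. Worst-case performance and step size rules

As in [16], the *worst case* of a method is the supremum of $h_N/(LD^2)$ over all dimensions, all instances, and all admissible choices of the minimizers $y_k$. Three step size rules are in common use.

- *Standard steps:* $\lambda_k=2/(k+1)$. We denote their worst case by $w_N$.
- *Short steps:* $\lambda_k=\min\{1,\langle g_{k-1},x_{k-1}-y_k\rangle/(Ls_k^2)\}$, with $\lambda_k=0$ if $s_k=0$.
- *Exact line search:* $x_k$ minimizes $F$ on $[x_{k-1},y_k]$.

More generally, a *deterministic rule* computes $\lambda_k$ from $N,L,D$, the whole function $F$, and the points $x_0,y_1,\dots,y_k$.

### 1.3. Prior work

Performance estimation was introduced by Drori and Teboulle [3] and made exact in [15, 16]. The work closest to ours is the numerical study of CGM in [16], which Luner and Grimmer [12] extended to smooth and strongly convex sets. Freund and Grigas [5] gave analytical guarantees for general step size sequences. For standard steps, their leading constant is $2$, as in (1.1).

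Lower bounds go back to Canon and Cullum [1]. The simplex example of Jaggi [9] and Lan [11] shows that the order $LD^2/N$ is optimal for a much larger class of methods, with a leading constant approaching $1/4$ in high dimension. Recent work treats strongly convex sets [7, 8] and randomized methods on smooth sets [14], up to constant factors. To our knowledge, the sharp leading constant of CGM was not known for any of the three rules above.

Several of our tools have precedents. Building an instance during a run is the resisting oracle technique of [13]. Adversarial choices of linear minimizers are used in [6]. An objective with a linear height term, and the removal of ties by perturbation, both appear in [14]. Replacing a line search by its optimality conditions follows [2].

### 1.4. Paper organization and main contributions

Section 2 treats standard steps. It gives a quadratic example and an upper bound, which match to first order. Section 3 contains the main construction, a single instance that is hard for all step sizes. Section 4 proves matching upper bounds for short steps and exact line search. Together, these results close the gap between the leading constants $1/4$ and $2$ for CGM at the value $1$.

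The dimension of our examples grows with $N$. The lower bounds concern CGM as stated above and do not cover away-step or fully corrective variants.

## 2. Standard step sizes

**Theorem 2.1.** *For every $N\ge1$,*
$$1-\frac{7\lceil\sqrt N\rceil}{3N}\le(N+1)\,w_N\le1.\tag{2.1}$$
*Moreover, there is an absolute constant $c_0>0$ such that $(N+1)w_N\le1-c_0/\sqrt N$ for all sufficiently large $N$.*

The ratio between (1.1) and the true worst case is thus $2+\Theta(N^{-1/2})$. For $N=100$, (2.1) places this ratio between $1.98$ and $2.59$, which is consistent with the computations of [16].

We prove the two sides of (2.1) below and the last statement in Appendix A. Throughout, $L=1$ and $D^2=2$. Standard steps satisfy $\lambda_k=k/A_k$, so that
$$A_k\Delta x_k=k(y_k-x_{k-1}),\qquad x_k=\frac1{A_k}\sum_{i=1}^k i\,y_i\qquad(k\ge1).\tag{2.2}$$

### 2.1. A quadratic example

Let $Q=\operatorname{conv}\{0,e_1,\dots,e_N\}\subset\mathbb R^N$ and $x_0=0$. Split $\{1,\dots,N\}$ into the blocks
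$$\{(r-1)^2+1,\dots,\min(r^2,N)\},\qquad r=1,\dots,\lceil\sqrt N\rceil.$$
For a block $B$ and an index $i\in B$, define
$$T_B=\sum_{j\in B}j^2,\qquad T_i=\sum_{j\in B,\ j<i}j^2,\qquad\rho_i=\frac{T_i}{A_{i-1}},\qquad c_i=\frac{i\rho_i}{T_B},$$
with $\rho_1=0$. Within a block, $\rho_{i+1}$ is a weighted mean of $\rho_i$ and $i$. Since $\rho_i\le i$, the sequence $\rho_i$ is nondecreasing on each block.

Let $H$ be the orthogonal projector whose kernel is spanned by the vectors $\sum_{i\in B}ie_i$, one for each block. Set
$$F(x)=\langle c,x\rangle+\tfrac12\langle x,Hx\rangle.$$
This function is convex and $1$-smooth. It is nonnegative on $Q$, so $F_*=F(0)=0$.

We show by induction that $y_k=e_k$ is admissible. Suppose $x_{k-1}=\sum_{i<k}(i/A_{k-1})e_i$, and let $B$ be the block containing $k$. Outside $B$, the vector $Hx_{k-1}$ vanishes and $\partial_iF(x_{k-1})=c_i\ge0$. For $i\in B$,
$$\partial_iF(x_{k-1})=(x_{k-1})_i+\frac{i(\rho_i-\rho_k)}{T_B}.$$
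This is zero for $i=k$ and nonnegative for $i>k$. It is also nonnegative for $i<k$, because $\rho_k/T_B\le1/A_{k-1}$. Hence $e_k$ is a linear minimizer.

At the last iterate, $Hx_N=0$. Using $i^2\ge2A_{i-1}$, we obtain
$$A_NF(x_N)=\sum_iic_i\ge\sum_B\frac2{T_B}\sum_{i\in B}T_i=\sum_B\frac2{T_B}\sum_{j\in B}j^2(\max B-j).$$
Let the $r$th block have $n$ elements and midpoint $\mu$. Then
$$\max B-j=\frac{n-1}2-(j-\mu),\qquad\sum_{j\in B}j^2(j-\mu)=\frac{\mu n(n^2-1)}6,\qquad T_B\ge n\mu^2.$$
This block therefore contributes at least $n-1-(n^2-1)/(3\mu)$. Since $n\le2r-1$, we have $\mu=(r-1)^2+(n+1)/2\ge(n^2+3)/4$, so the contribution is at least $n-7/3$.

Summing over the blocks gives $A_NF(x_N)\ge N-\frac73\lceil\sqrt N\rceil$. This is the lower bound in (2.1). ∎

### 2.2. The upper bound

The usual proof of (1.1) bounds each $s_k$ by $D$. We instead express the error through the pairwise distances $\delta_{ij}=\|y_i-y_j\|^2$, with nonnegative coefficients. The resulting bound is largest on a regular simplex, where $s_k^2$ tends to $D^2/2$.

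**Lemma 2.2.** *Standard steps satisfy*
$$A_Nh_N\le\sum_{k=1}^N\frac k{k+1}s_k^2-\frac12\sum_{k=1}^NR_k,\qquad R_k=A_k\|\Delta x_k-\Delta d_k\|^2+k\|d_{k-1}\|^2.$$

*Proof.* Inequality (1.2) and the definition of $y_k$ give
$$h_k-h_{k-1}\le\langle g_k,\Delta x_k\rangle-\tfrac12\|\Delta d_k\|^2,\qquad h_{k-1}\le\langle g_{k-1},x_{k-1}-y_k\rangle-\tfrac12\|d_{k-1}\|^2.$$
Add these inequalities with weights $A_k$ and $k$. By (2.2),
$$A_kh_k-A_{k-1}h_{k-1}\le A_k\langle\Delta d_k,\Delta x_k\rangle-\frac{A_k}2\|\Delta d_k\|^2-\frac k2\|d_{k-1}\|^2=\frac{A_k}2\|\Delta x_k\|^2-\frac{R_k}2.$$
Since $\frac12A_k\|\Delta x_k\|^2=\frac k{k+1}s_k^2$, summing over $k$ proves the claim. ∎

**Lemma 2.3.** *Suppose that $\frac56\frac k{k+1}\le\omega_k\le\frac k{k+1}$ for $2\le k\le N$. Then, for any points related by (2.2),*
$$\sum_{k=2}^N\omega_ks_k^2=\sum_{1\le i<j\le N}W_{ij}\delta_{ij},$$
*where the coefficients depend only on the $\omega_k$ and satisfy $W_{ij}\ge i/(3j^2)$.*

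*Proof.* For scalars $v_i$ with zero sum,
$$\Big\|\sum_iv_iy_i\Big\|^2=-\sum_{i<j}v_iv_j\delta_{ij}.\tag{2.3}$$
Applying this identity to each $y_k-x_{k-1}$ gives
$$W_{ij}=\frac{i\,\omega_j}{A_{j-1}}-ij\sum_{k=j+1}^N\frac{\omega_k}{A_{k-1}^2}.$$
The first term is at least $5i/(3(j^2-1))$. The sum is bounded by the telescoping series
$$\sum_{k>j}\frac4{(k+1)k(k-1)(k-2)}=\frac4{3j(j^2-1)}.$$
Hence $W_{ij}\ge i/(3(j^2-1))$. ∎

Since $\delta_{ij}\le2$, the sum in Lemma 2.3 is at most its value for orthonormal $y_i$. For such points, $s_k^2=1+\sum_{i<k}i^2/A_{k-1}^2$, which simplifies to
$$\frac k{k+1}s_k^2=1+\frac1{3(k-1)}\qquad(k\ge2).\tag{2.4}$$

*Proof of the upper bound in (2.1).* We must show that $A_Nh_N\le N$. For $N=1$, this follows from Lemma 2.2 and $s_1^2\le2$.

Let $N\ge2$. Apply the Cauchy–Schwarz inequality to $\Delta x_k=(\Delta x_k-\Delta d_k)+d_k-d_{k-1}$. Since $1/A_k+2/(k+1)+2/k=4/k$,
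$$\frac k4\|\Delta x_k\|^2\le A_k\|\Delta x_k-\Delta d_k\|^2+\frac{k+1}2\|d_k\|^2+\frac k2\|d_{k-1}\|^2\qquad(2\le k<N).$$
Similarly, $\frac13\|\Delta x_1\|^2\le\|\Delta x_1-\Delta d_1\|^2+\|d_1\|^2+\|d_0\|^2$. The right-hand sides add up to at most $\sum_kR_k$. Lemma 2.2 therefore yields
$$A_Nh_N\le\frac13s_1^2+\sum_{k=2}^{N-1}\frac{2k+1}{2k+2}\cdot\frac k{k+1}s_k^2+\frac N{N+1}s_N^2.$$
Lemma 2.3 applies to the terms with $k\ge2$. With (2.4) and $s_1^2\le2$, we get
$$A_Nh_N\le N-\frac13+\sum_{k=2}^{N-1}\frac{4-k}{6(k^2-1)}+\frac1{3(N-1)}.$$
The right-hand side equals $N$ for $N=2$. For $N\ge3$, it is at most $N-\frac13+\frac19+\frac1{48}+\frac16<N$. ∎

## 3. A lower bound for arbitrary step sizes

The example of Section 2.1 is tuned to the weights in (2.2). We now build an instance that does not depend on the step sizes.

**Theorem 3.1.** *Let $N\ge1$ and $L,D>0$. There exist an instance and a selection of linear minimizers, in which $y_k$ depends only on $\lambda_1,\dots,\lambda_{k-1}$, such that*
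$$F(x)-F_*\ge\big(1-5N^{-1/4}\big)\frac{LD^2}N\tag{3.1}$$
*for all $\lambda_1,\dots,\lambda_N\in[0,1]$ and all $x\in\operatorname{conv}\{x_0,\dots,x_N\}$.*

The step sizes may thus be random, or chosen with full knowledge of the instance and of the selection. Averaging the iterates does not help either.

The idea is as follows. The objective contains a linear *height* term, and the method lowers its height by moving toward *free* points of height zero. Once it has put weight $\varepsilon$ on $M$ free points, a family of *costly* points, of about the current height $u$, becomes optimal for the linear subproblem. The family has about $\varepsilon^2/(Mu^2)$ members, and all of them must be visited before another free point is returned.

Reducing the height by a fraction $\varepsilon$ then takes about $M+\varepsilon^2/(Mu^2)\ge2\varepsilon/u$ iterations. So $1/u$ grows by at most about $1/2$ per iteration, whatever the step sizes are.

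### 3.1. The instance

Let $\varepsilon=N^{-1/4}$. We may assume $\varepsilon<1/5$, as (3.1) is trivial otherwise. We take $L=1$ and $D^2=2+\varepsilon$. Define
$$u_p=\frac{2(1-\varepsilon)^2}{p+\varepsilon N},\qquad\theta_p=\frac{u_p}\varepsilon,\qquad n_{p,M}=\Big\lfloor\frac1{u_p+M\theta_p^2}\Big\rfloor.$$
Since $\varepsilon N=\varepsilon^{-3}$, we have $u_p\le2\varepsilon^3$ and $\theta_p\le2\varepsilon^2\le\varepsilon$ for all $p\ge0$.

Points of $\mathbb E$ are triples $x=(t,a,z)$. Here $t\in\mathbb R$ is the height, $a$ has coordinates $a_{p,i}$, and $z$ has one block $\mathbb R^{n_{p,M}}$ for each pair $(p,M)$. The indices range over $0\le p<N$ and $1\le i,M\le N$, and we call $p$ the *label*. The objective is the convex $1$-smooth function
$$F(t,a,z)=t+\tfrac12\|a_+\|^2+\tfrac12\|z\|^2.$$

In the block $(p,M)$, let $z_{p,M,j}$ be the $j$th unit vector minus the mean of the $n=n_{p,M}$ unit vectors. These $n$ vectors sum to zero, have squared norm $1-1/n$, and have pairwise inner products $-1/n$.

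The set $Q$ is the convex hull of the following *generators*:

- the origin and the starting point $x_0=(u_0,0,0)$;
- the *free points* $(0,e_{p,i},0)$;
- for each pair $(p,M)$, the possibly empty family of *costly points*
$$\Big(u_p,\ -\theta_p\sum_{i=1}^Me_{p,i},\ z_{p,M,j}\Big),\qquad1\le j\le n_{p,M}.$$

Heights are nonnegative on $Q$, so $F_*=F(0)=0$.

Every generator has norm at most $1$, because $u_p^2+M\theta_p^2\le1/n_{p,M}$ for a nonempty family. Two members of the same family are at distance $\sqrt2$. Any other two generators have inner product at least $-2\varepsilon^2$. Hence
$$(\operatorname{diam}Q)^2\le2+4\varepsilon^2<D^2.\tag{3.2}$$

Call $\langle\nabla F(x),y\rangle$ the *price* of $y$ at $x$. The origin, $x_0$, and the free points always have nonnegative prices. The $j$th member of family $(p,M)$ has price
$$u_p-\theta_p\sum_{i=1}^M(a_{p,i})_++\langle z,z_{p,M,j}\rangle.\tag{3.3}$$

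### 3.2. Selection of the linear minimizers

The run is divided into phases, the first of which starts at $x_0$. A phase starting at the iterate $x_p$ uses only generators with label $p$. It has two stages.

1. Return the free points $(0,e_{p,1},0),(0,e_{p,2},0),\dots$ in turn, until the iterate satisfies $\sum_ia_{p,i}>\varepsilon$. Let $M=M_p$ be the number of points returned.
2. While some member of family $(p,M)$ has nonpositive price, return a member of this family with least price.

The next phase starts when the second stage ends. The last phase may be cut short by the horizon $N$.

**Lemma 3.2.** *Every returned point is a linear minimizer over $Q$. If a complete phase leads from $x_p$ to $x_{p'}$, then $u_{p'}\le(1-\varepsilon)u_p$.*

*Proof.* We use the following induction hypothesis at the start $x_p$ of a phase: all generators have nonnegative prices, and all coordinates with label at least $p$ vanish. It holds at $x_0$.

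During the phase, a step of size $\lambda$ multiplies all coordinates with label $q\ne p$ by $1-\lambda$. By (3.3), the price $\pi$ of a costly point with label $q$ becomes $(1-\lambda)\pi+\lambda u_q$, and so remains nonnegative. Only costly points with label $p$ need further attention.

*First stage.* As long as $\sum_ia_{p,i}\le\varepsilon$, these points have price at least $u_p-\theta_p\varepsilon=0$. The next free point has price $0$, so it is a minimizer.

*Second stage.* Each step replaces $a_{p,i}$ by $(1-\lambda)a_{p,i}-\lambda\theta_p$ for $i\le M$, while $a_{p,i}=0$ for $i>M$. The positive parts of these coordinates cannot increase. The blocks $(p,M')$ of $z$ with $M'\ne M$ remain zero.

At the start of the stage, $\sum_{i<M}a_{p,i}\le\varepsilon$. Families $(p,M')$ with $M'<M$ therefore keep nonnegative prices. If family $(p,M)$ is empty, so are those with $M'>M$, and the phase ends at once with the induction hypothesis restored.

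Otherwise, every member of a family with $M'>M$ has price
$$\bar\pi=u_p-\theta_p\sum_{i\le M}(a_{p,i})_+.$$
Because $\sum_jz_{p,M,j}=0$, the number $\bar\pi$ is also the average price in family $(p,M)$. The returned point thus has price at most $\min\{0,\bar\pi\}$ and is a minimizer. When the stage ends, all prices in the family are positive. Hence $\bar\pi>0$, and the induction hypothesis is restored.

*Length of the phase.* At the start of the second stage, all $n=n_{p,M}$ members have negative prices. Consider a member with current price $\pi$, and a step toward a different member. Since
$$\big((1-\lambda)a_{p,i}-\lambda\theta_p\big)_+\ge(1-\lambda)(a_{p,i})_+-\lambda\theta_p,$$
formula (3.3) bounds its new price by
$$(1-\lambda)\pi+\lambda\big(u_p+M\theta_p^2-1/n\big)\le(1-\lambda)\pi.$$
A member that has not yet been returned therefore has nonpositive price. Consequently, the second stage lasts at least $n$ iterations.

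Put $X=M+\varepsilon^2/u_p$, so that $u_p+M\theta_p^2=\theta_p^2X$. The arithmetic–geometric mean inequality and $u_p\le\varepsilon^2$ give
$$p'-p\ge M+n\ge X+\frac1{\theta_p^2X}-\frac{\varepsilon^2}{u_p}-1\ge\frac{2\varepsilon-\varepsilon^2-u_p}{u_p}\ge\frac{2\varepsilon(1-\varepsilon)}{u_p}.$$
Finally,
$$\frac1{u_{p'}}=\frac1{u_p}+\frac{p'-p}{2(1-\varepsilon)^2}\ge\frac1{(1-\varepsilon)u_p}.\qquad∎$$

### 3.3. Proof of Theorem 3.1

The last step of a first stage may be long and may remove much of the height. We account for such steps through the quadratic part of $F$.

Fix a run. Let $P$ be the set of labels of the phases whose first stage was completed, and define the linear function
$$\ell(t,a,z)=t+\sum_{p\in P}u_p\,a_{p,M_p}.$$

Suppose a phase starts with $\ell(x_p)\ge u_p$, as the first one does. Before the threshold $\varepsilon$ is crossed, each iterate is a convex combination of $x_p$, with weight at least $1-\varepsilon$, and of points where $\ell=0$. The free point that crosses the threshold has $\ell=u_p$. The costly points returned afterwards have $\ell=(1-\theta_p)u_p\ge(1-\varepsilon)u_p$.

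Every iterate of the phase therefore satisfies $\ell\ge(1-\varepsilon)u_p$. By Lemma 3.2, the next phase starts with $\ell(x_{p'})\ge u_{p'}$. By induction and linearity, every $x\in\operatorname{conv}\{x_0,\dots,x_N\}$ satisfies
$$\ell(x)\ge(1-\varepsilon)u_N=\frac{2(1-\varepsilon)^3}{(1+\varepsilon)N}\ge\frac{2-8\varepsilon}N.$$

For $\alpha\in\mathbb R$ and $u\ge0$, we have $\frac12\alpha_+^2\ge u\alpha-\frac12u^2$. Hence $F\ge\ell-\frac12\sum_{p\in P}u_p^2$. By Lemma 3.2, the terms of this sum decrease geometrically, so
$$\frac12\sum_{p\in P}u_p^2\le\frac{u_0^2}{2\varepsilon(2-\varepsilon)}=\frac{2(1-\varepsilon)^4\varepsilon^5}{2-\varepsilon}\le\varepsilon^5=\frac\varepsilon N.$$
We conclude that
$$F(x)-F_*\ge\frac{2-9\varepsilon}N\ge(1-5\varepsilon)\frac{2+\varepsilon}N,$$
which is (3.1). ∎

### 3.4. Removing ties

If $Q$ may depend on the step size rule, no adversarial selection is needed.

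**Proposition 3.3.** *For every $N,L,D$ and every deterministic rule, there is an instance on which (3.1) holds and every linear subproblem of the run has a unique solution.*

*Proof.* We again assume $\varepsilon<1/5$; otherwise a one-point set suffices. Extend the objective to $\tilde F(x,\xi)=F(x)+\frac12\|\xi\|^2$ on $\mathbb E\times\mathbb R^{N+1}$. Let $f_0,\dots,f_N$ be the unit vectors of the second factor.

We start the rule at $(x_0,\delta b_0)$ and give it the answers $(y_k,\delta b_k)$, with $y_k$ selected as in Section 3.2. The number $\delta>0$ and the vectors $b_k$ are specified below. After a zero step, we repeat the same answer and do not advance $k$. Thus $\lambda_k>0$ whenever a new answer is needed, and at most $N$ distinct answers occur.

Set $b_{-1}=0$, $b_0=\xi_0=f_0$, and $\xi_k=(1-\lambda_k)\xi_{k-1}+\lambda_kb_k$. Let $C_1=2$ and $C_{k+1}=1+C_k+3C_k^2$. We construct vectors $b_k=f_k-q_k$, with $q_k\in\operatorname{span}\{f_0,\dots,f_{k-1}\}$ and $\|b_k\|\le C_k$, such that
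$$\langle\xi_{i-1},b_i\rangle<\langle\xi_{i-1},b_j\rangle\qquad(i\ge1,\ j\ge-1,\ j\ne i).\tag{3.4}$$

Start with $q_1=f_0$. Suppose (3.4) holds for indices up to $k$, and set $q_{k+1}=\tau(q_k+3C_k^2f_k)$. For $\tau=1$ and every $j\le k$,
$$\langle\xi_{k-1},b_{k+1}\rangle=\langle\xi_{k-1},b_k\rangle\le\langle\xi_{k-1},b_j\rangle,\qquad\langle b_k,b_{k+1}\rangle=\|q_k\|^2-3C_k^2<\langle b_k,b_j\rangle.$$
Since $\lambda_k>0$, these inequalities give (3.4) for $i=k+1$. Fix $\tau\in(0,1)$ close enough to $1$ to preserve it. For $1\le i\le k$, we then have
$$\langle\xi_{i-1},b_{k+1}\rangle=\tau\langle\xi_{i-1},b_k\rangle\ge\tau\langle\xi_{i-1},b_i\rangle>\langle\xi_{i-1},b_i\rangle,$$
because the last quantity is negative, by (3.4) with $j=-1$. This completes the induction.

Let $\tilde Q$ be the convex hull of the origin, the starting point, and the answers. Choose $\delta$ before the run so that $4\varepsilon^2+4\delta^2C_N^2\le\varepsilon$. By (3.2), $\operatorname{diam}\tilde Q\le D$.

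At the iterate $(x_{k-1},\delta\xi_{k-1})$, a generator $(y,\delta b)$ has price $\langle g_{k-1},y\rangle+\delta^2\langle\xi_{k-1},b\rangle$. The $k$th answer minimizes the first term by Lemma 3.2, and uniquely minimizes the second by (3.4). The rule therefore reproduces this run on $(\tilde F,\tilde Q)$. Since $\tilde F_*=0$ and $\tilde F(x,\xi)\ge F(x)$, the bound follows from Theorem 3.1. ∎

## 4. Short steps and exact line search

For adaptive rules, the weights of the $y_i$ in $x_k$ are not known in advance. In place of Lemma 2.3 we use Jung's theorem [10]: a subset of a Euclidean space with diameter at most $D$ lies in a ball of radius $D/\sqrt2$. In both proofs, $L=1$, $D^2=2$, and $Q$ is translated into the unit ball.

**Theorem 4.1.** *For $N\ge4$, short steps satisfy*
$$F(x_N)-F_*\le\frac{LD^2}{N-1-2\ln N}.$$

*Proof.* Let $\gamma_k=\langle g_{k-1},x_{k-1}-y_k\rangle$, so that $\gamma_k\ge h_{k-1}$. Smoothness and $\lambda_ks_k^2\le\gamma_k$ give
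$$h_k\le h_{k-1}-\lambda_k\gamma_k+\tfrac12\lambda_k^2s_k^2\le(1-\lambda_k/2)h_{k-1}.\tag{4.1}$$
The short step minimizes the middle expression over $[0,1]$. Comparing with the step $1$ shows that $h_1\le1$. We may assume $h_N\ge1/N$, as the claim holds otherwise. Then (4.1) implies $\sum_{k=2}^N\lambda_k\le2\ln N$.

Let $r_k=1-\|x_k\|^2\in[0,1]$. Expanding $\|x_k\|^2$ gives
$$r_k\ge(1-\lambda_k)(r_{k-1}+\lambda_ks_k^2)\ge(1-\lambda_k)(r_{k-1}+h_{k-1}),$$
where we used $\lambda_ks_k^2=\gamma_k$ when $\lambda_k<1$. Since $r_{k-1}\le1$, it follows that
$$1+r_k\ge(1-\lambda_k/2)(1+r_{k-1})+(1-\lambda_k)h_{k-1}.$$
Combining this with (4.1), we obtain
$$\frac{1+r_k}{h_k}\ge\frac{1+r_{k-1}}{h_{k-1}}+1-\lambda_k.$$
Summing over $k=2,\dots,N$ gives $2/h_N\ge N-1-2\ln N$. ∎

**Theorem 4.2.** *For $N\ge1$, exact line search satisfies*
$$F(x_N)-F_*\le\Big(1+\frac{10}{\sqrt N}\Big)\frac{LD^2}{N+1}.$$

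*Proof.* Comparing with the step $1$ gives $h_1\le1$, so let $N\ge2$. Optimality of $x_k$ on the segment gives $\langle g_k,x_{k-1}-x_k\rangle\ge0$ and $\langle g_k,y_k-x_k\rangle\ge0$. Together with (1.2), convexity, and $\langle g_{k-1},y_k-x_*\rangle\le0$, these imply
$$h_k-h_{k-1}\le-\tfrac12\|\Delta d_k\|^2,\qquad h_k\le\langle g_k,y_k-x_*\rangle\le\langle\Delta d_k,y_k-x_*\rangle.$$
For $k\ge2$, add these inequalities with weights $A_{k-1}$ and $k$. Since $\|y_k\|\le1$,
$$A_kh_k-A_{k-1}h_{k-1}\le k\|\Delta d_k\|-\frac{A_{k-1}}2\|\Delta d_k\|^2-k\langle\Delta d_k,x_*\rangle\le\frac k{k-1}-k\langle\Delta d_k,x_*\rangle.$$
Summation by parts, with $h_1\le1$ and $\|x_*\|\le1$, gives
$$A_Nh_N\le N+1+\ln N+N\|d_N\|+2\|d_1\|+\sum_{k=2}^{N-1}\|d_k\|.$$
By (1.2), the optimality of $x_*$, and (1.1), we have $\|d_k\|^2\le2h_k\le8/(k+2)$. The terms involving the $d_k$ thus add up to at most $3\sqrt{8N}$. Since $1+\ln N\le\frac32\sqrt N$, we obtain $A_Nh_N\le N+10\sqrt N$. ∎

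Combining Theorems 2.1, 3.1, 4.1, and 4.2 gives the following.

**Corollary 4.3.** *In the sense of Section 1.2, CGM has worst case $(1+o(1))/N$ with standard steps, with short steps, and with exact line search. No rule for choosing step sizes in $[0,1]$, even one depending on $N$, achieves a smaller leading constant.*

## 5. Conclusion

The improvement of the CGM guarantee observed in [16] persists for large $N$, and its limit is exactly a factor two. For standard steps, the excess over two is of order $N^{-1/2}$. In unrestricted dimension, the resulting leading term $LD^2/N$ is shared by the three usual rules and is optimal over all step sizes.

We have not found a closed form for $w_N$ or the constant in its second-order term, and we do not claim that the remainder $N^{-1/4}$ in Theorem 3.1 is sharp. The construction of Section 3 relies on the fact that CGM shrinks the weights of all earlier points by a common factor. It would be interesting to determine the leading constants of away-step and fully corrective methods, which can discard costly points selectively.

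## References

[1] M. D. Canon and C. D. Cullum, *A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm*, SIAM J. Control, 6 (1968).

[2] E. de Klerk, F. Glineur, and A. B. Taylor, *On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions*, Optim. Lett., 11 (2017).

[3] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., 145 (2014).

[4] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956).

[5] R. M. Freund and P. Grigas, *New analysis and results for the Frank–Wolfe method*, Math. Program., 155 (2016).

[6] D. Garber and N. Wolf, *Frank–Wolfe with a nearest extreme point oracle*, arXiv:2102.02029, 2021.

[7] B. Grimmer and N. Liu, *Lower bounds for linear minimization oracle methods optimizing over strongly convex sets*, arXiv:2602.22608, 2026.

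[8] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta, *Lower bounds for Frank–Wolfe on strongly convex sets*, arXiv:2602.04378, 2026.

[9] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proc. ICML, 2013.

[10] H. Jung, *Über die kleinste Kugel, die eine räumliche Figur einschliesst*, J. Reine Angew. Math., 123 (1901).

[11] G. Lan, *The complexity of large-scale convex programming under a linear optimization oracle*, arXiv:1309.5550, 2013.

[12] A. Luner and B. Grimmer, *Performance estimation for smooth and strongly convex sets*, arXiv:2410.14811, 2024.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] S. Pokutta, *Smoothness of the feasible set does not accelerate linear-oracle methods*, arXiv:2611.39621, 2026.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017).

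[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim., 27 (2017); arXiv:1512.07516.

## Appendix A. Proof of the last statement of Theorem 2.1

We keep the notation of Section 2 and take $N$ large. We show that each window of about $\sqrt N$ iterations in the second half of the run lowers the bound of Lemma 2.2 by a constant.

Let $m=\lfloor\sqrt{N/2}\rfloor$. Let $b$ range over the integers $\lceil N/2\rceil+2mr$, $r=0,1,\dots$, that satisfy $b+2m\le N$. There are $\Theta(\sqrt N)$ of them, and each satisfies $m^2\le b$ and $N\le2b$. For each $b$, define
$$\chi_k=(m-|k-b-m|)_+,\qquad V_b=\sum_k\chi_k\Delta x_k.$$
Note that $\sum_k\chi_k=m^2$ and $\sum_k\chi_k^2\le m^3$.

*Bounding the remainders.* Summation by parts gives
$$V_b=\sum_{k=b+1}^{b+2m}\big[\chi_k(\Delta x_k-\Delta d_k)-(\chi_k-\chi_{k-1})d_{k-1}\big].$$
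By the Cauchy–Schwarz inequality,
$$\|V_b\|^2\le\Big(\frac{2m^3}{b^2}+\frac{2m}b\Big)\sum_{k=b+1}^{b+2m}R_k\le\frac{4m}b\sum_{k=b+1}^{b+2m}R_k.$$
The windows are disjoint and $R_k\ge0$. Weakening the factor $1/2$ in Lemma 2.2 to $1/48$, we obtain
$$A_Nh_N\le1+\sum_{k=2}^N\frac k{k+1}s_k^2-\frac1{48}\sum_b\frac b{4m}\|V_b\|^2.\tag{A.1}$$

*Reduction to a regular simplex.* By (2.2), $V_b=\sum_iv_iy_i$, where
$$v_i=\chi_i\lambda_i-i\sum_{k>i}\frac{\chi_k\lambda_k}{A_{k-1}},\qquad\sum_iv_i=0.$$
For $k>b$ we have $\lambda_k/A_{k-1}\le4/b^3$. Hence
$$\chi_i\lambda_i-\frac{4m^2i}{b^3}\le v_i\le\chi_i\lambda_i\le\frac{2m}b.\tag{A.2}$$
Also, $v_i\le0$ for $i\le b$, and $v_i=0$ for $i\ge b+2m$.

Suppose $i<j$ and $v_iv_j<0$. Then $b<j<b+2m$, which for a given $j$ happens for at most one $b$. If $v_i$ is the positive factor, then $i>b$ and so $j\le2i$. Whichever factor is positive, (A.2) therefore gives
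$$\frac b{4m}|v_iv_j|\le\frac b{4m}\cdot\frac{2m}b\cdot\frac{8m^2i}{b^3}\le\frac{4i}{b^2}\le\frac{16i}{j^2}.$$
Expand (A.1) using (2.3) and Lemma 2.3. The coefficient of $\delta_{ij}$ is at least $i/(3j^2)-16i/(48j^2)=0$. We may thus replace every $\delta_{ij}$ by $2$, that is, evaluate the bound at orthonormal $y_i$. By (2.4),
$$A_Nh_N\le N+\frac{1+\ln N}3-\frac1{48}\sum_b\frac b{4m}\sum_iv_i^2,$$
where the $v_i$ depend on $b$.

*The gain per window.* At least $m$ indices satisfy $\chi_i\ge m/2$. For these indices and large $N$, (A.2) gives $v_i\ge m/(N+1)-16/N\ge m/(2N)$. Each $b$ therefore contributes at least
$$\frac1{48}\cdot\frac N{8m}\cdot\frac{m^3}{4N^2}=\frac{m^2}{1536N},$$
which is bounded away from zero. As there are $\Theta(\sqrt N)$ windows, $A_Nh_N\le N-c_0\sqrt N$ for an absolute constant $c_0>0$ and all large $N$. Equivalently, $(N+1)w_N\le1-c_0/\sqrt N$. ∎
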